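# Three-Class Partitions on Which the Nearest-Neighbor and Gaussian Potential Function Rules Agree at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract** – For two classes, every finite reflection group provides samples on which the nearest-neighbor and Gaussian potential function rules make the same decisions. We determine which partitions of $\mathbb R^d$ the two rules can share when there are three classes. Identity is assumed for infinitely many kernel widths, or for one algebraic width and algebraic samples, or for one width and samples on a sphere. Under any of these hypotheses the partition belongs to one of six explicit families. Conversely, each member of these families is realized by samples that give identity at every width. The partition depends on at most four linear features, and the only two partitions that need four arise from the 24-cell. An example shows that other partitions can occur at a single exceptional width.

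## 1. INTRODUCTION

The nearest-neighbor (n-n) rule [1] gives a point the label of the closest sample. The potential function (pf) rule [2] gives it the label of the class with the greatest total potential. As a Gaussian potential narrows, the second rule tends to the first; a recent multiclass treatment is [3]. Srihari, Snabb and White [4] asked when the rules already coincide at a finite width. For two classes they gave a sufficient condition based on mirror symmetry, a necessary weighting condition, and a test. Their symmetry condition holds for an alternately labelled generic orbit of any finite reflection group. A common two-class partition can therefore involve any number of features.

Here we ask what becomes of this when a third class is present. One sample per class always gives identity, and so do three regular polygons of equal order on one circle. We show that, apart from exceptional widths, there are only four further kinds of partition. Two are three-dimensional, and one of these requires certain angles to be rational multiples of $\pi$. The other two are rigid and four-dimensional. We know of no earlier study of exact identity for more than two classes.

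Two other lines of work are close to ours. Agranovsky and Quinto [5] described the stationary zero sets of waves with finitely supported initial data. The passage from a stationary hyperplane to an odd symmetry of the data (our Lemma 3) is familiar in that setting. Their work concerns one function, whereas we compare three and see a tie between two only where they dominate the third.

The second line concerns triples of finite sets in projective space such that a line meeting two sets meets the third. Edelstein and Kelly [6] proved that real triples of this kind span at most a projective 3-space. Their classification in that dimension is the subject of the desmic conjecture [7], and Pereira and Yuzvinsky [8] studied the related complex pencils. The six-plane and twelve-hyperplane arrangements below are classical and appear in [8]. Our contribution is to show that identity forces such a triple, to classify the triples that samples can produce, and to determine the partitions they carry. After the first of these steps the bound of four features would also follow from [6]; the classification gives it directly.

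## 2. THE TWO RULES FOR THREE CLASSES

### *Decision regions*

Let $A_1,A_2,A_3\subset\mathbb R^d$ be nonempty, finite and disjoint. Throughout, $\{i,j,k\}=\{1,2,3\}$. For $h>0$ put

$$\delta_i(x)=\min_{a\in A_i}|x-a|,\qquad F_i(x,h)=\sum_{a\in A_i}e^{-h|x-a|^2}.$$

The n-n region of class $i$ is $R_i=\{\delta_i<\delta_j,\delta_k\}$, and its pf region is $\{F_i>F_j,F_k\}$. *Identity holds at $h$* if these are equal for each $i$.

A hyperplane is an *$ij$-wall* if it contains a $(d-1)$-dimensional face shared by the Voronoi regions of a sample in $A_i$ and a sample in $A_j$. We use two elementary facts.

**(R1)** The closure of $R_i$ is $\{\delta_i\le\delta_j,\delta_k\}$, because a step toward a nearest sample makes it the only nearest sample. Hence an open set that misses $R_j\cup R_k$ lies in $R_i$.

**(R2)** A connected open set that meets no wall lies in one region. Indeed, removing the Voronoi faces of codimension at least two leaves it connected, the class is constant on what remains, and (R1) applies.

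*Assertion.* If the pf regions do not depend on $h$, identity holds for every $h$.

*Proof.* At a point of $R_i$, the potential $F_i$ is largest for large $h$. So $R_i$ lies in the $i$th pf region. That region is open and misses $R_j\cup R_k$, so it equals $R_i$. Q.E.D.

### *Robust identity*

We call identity *robust* in each of the following cases.

- **(H1)** It holds for infinitely many $h$.
- **(H2)** It holds for one algebraic $h$, and all sample coordinates are algebraic.
- **(H3)** It holds for one $h$, and the samples lie on a sphere.

In case (H3), put the center of the sphere at the origin. The $R_i$ are cones, and the pf decision depends only on $hx$. Thus (H3) implies (H1).

Under (H1), let $H$ be the infinite set of parameters and let $\mathbb K=\mathbb R$. Under (H2), let $H=\{h\}$ and let $\mathbb K$ be the real algebraic numbers. In both cases, for $c_m\in\mathbb K$ and distinct $\lambda_m\in\mathbb K$,

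$$\sum_m c_me^{-h\lambda_m}=0\ \text{ for all }h\in H\quad\Longrightarrow\quad\text{all }c_m=0.\tag{1}$$

In the first case this holds because a nontrivial real exponential sum has finitely many real zeros. In the second it is the Lindemann–Weierstrass theorem [9].

### *The six families*

Each row of Table 1 defines the partition with regions $\{Q_i>Q_j,Q_k\}$. We identify partitions that differ by an isometry or a relabelling, and allow extra coordinates on which the $Q_i$ do not depend. Put

$$q_1=x_1^2x_2^2+x_3^2x_4^2,\qquad q_2=x_1^2x_3^2+x_2^2x_4^2,\qquad q_3=x_1^2x_4^2+x_2^2x_3^2 .$$

**Table 1.**

| Type | Features | $Q_i$ | Parameters |
|---|---|---|---|
| I | 1 | $-(x-t_i)^2$ | distinct reals $t_i$ |
| II | 2 | $r^N\cos N(\varphi-\varphi_i)$, in polar coordinates | integer $N\ge1$; $\varphi_i$ distinct modulo $2\pi/N$ |
| III | 3 | $(b_i\cdot x)^2$ | independent unit vectors $b_i$ |
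| IV | 3 | $-(b_i\cdot x)^2$ | as in III, with the angles between the lines $\ell_{ij}=b_i^\perp\cap b_j^\perp$ in $\pi\mathbb Q$ |
| V | 4 | $q_i$ | none |
| VI | 4 | $-q_i$ | none |

## 3. IDENTITY CONDITIONS

### *Symmetry condition*

A hyperplane is a *mirror of type $ij$* if reflection in it exchanges $A_i$ and $A_j$. Nothing is required of $A_k$.

**Lemma 1.**

(i) An $ij$-mirror misses $R_i\cup R_j$, and no mirror has two types.

(ii) The $ij$-mirrors are all the reflecting hyperplanes of a finite reflection group. Its elements of determinant $1$ preserve $A_i$, and the others exchange $A_i$ and $A_j$. The same holds for the $ij$-mirrors whose normals lie in a given subspace.

*Proof.* On an $ij$-mirror $\delta_i=\delta_j$, and one reflection cannot send $A_i$ to both $A_j$ and $A_k$. The $ij$-mirrors are bisectors of pairs of samples, so there are finitely many. They pass through the centroid of $A_i\cup A_j$, and reflection in one permutes the others. Their unit normals therefore form a root system, as do those in any subspace. The group of a root system is finite and has no further reflections [10, §§1.2, 1.14]. Q.E.D.

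The next lemma is the two-class symmetry condition of [4], in the form given by the reflection principle.

**Lemma 2.** Let $W$ be a nontrivial finite reflection group whose reflections all exchange $A_i$ and $A_j$. Let $\Delta$ be a product of affine forms defining its hyperplanes, one for each. If $\Delta>0$ on $A_i$, then $F_i-F_j$ has the sign of $\Delta$ for every $h$.

*Proof.* Fix a chamber where $\Delta>0$. Each orbit in $A_i\cup A_j$ has one point $a$ in this chamber, and $a\in A_i$. The orbit contributes $\sum_{w\in W}\det(w)e^{-h|x-wa|^2}$ to $F_i-F_j$. Up to a positive factor, this is the Dirichlet heat kernel of the chamber [11], which is positive inside it. Both $F_i-F_j$ and $\Delta$ are odd under each reflection, and the claim follows. Q.E.D.

**Theorem 1.** Every partition in Table 1 is the n-n partition of samples for which identity holds at every $h$.

*Proof.* Choose the samples as follows.

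- Type I: $A_i=\{t_i\}$.
- Type II: $A_i$ is the regular $N$-gon on the unit circle with a vertex at angle $\varphi_i$.
- Type III: $A_i=\{\pm b_i\}$.
- Type IV: choose $M$ so that the three angles are multiples of $\pi/M$. Let $A_i$ consist of the unit vectors in $b_i^\perp$ whose angle with $\ell_{ij}$ is an odd multiple of $\pi/2M$. Using $\ell_{ik}$ gives the same set.
- Type V: take the 24 signed permutations of $(1,1,0,0)$, the vertices of the 24-cell. Label each by its largest $q_i$.
- Type VI: take the 96 signed permutations of $(2,1,1,0)$. Label each by its smallest $q_i$.

In each case $Q_i>Q_j$ on $A_i$. Moreover, $Q_i-Q_j$ is the product of the forms of a reflection group whose reflections exchange $A_i$ and $A_j$. This is immediate for types I and II.

For types III and IV the factors are the perpendicular forms $(b_i\pm b_j)\cdot x$. Their reflections fix $\ell_{ij}$ and exchange the lines of $b_i$ and $b_j$. For types V and VI,

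$$q_1-q_2=(x_1^2-x_4^2)(x_2^2-x_3^2).\tag{2}$$

The four reflections exchange $q_1$ and $q_2$ and fix $q_3$. The other pairs are similar.

By Lemma 2, the pf regions are $\{Q_i>Q_j,Q_k\}$ for every $h$, and the Assertion applies. Q.E.D.

For the remaining lemmas, **identity is assumed to be robust.**

**Lemma 3.** Every $ij$-wall is an $ij$-mirror.

*Proof.* In the Voronoi face defining the wall, choose $z\in\mathbb K^d$ on no other bisector of two samples. By continuity, $F_i(z,h)=F_j(z,h)$ for $h\in H$. By (1), each sample of either class is as far from $z$ as some sample of the other. Their bisector contains $z$, so it is the wall. Q.E.D.

With three classes, symmetry in every wall does not guarantee identity. In the plane $x_1+x_2+x_3=0$, take the six permutations of $(3,-1,-2)$ and label each by the position of $-1$. Every wall is a mirror of the right type, and the n-n rule selects the position of the median coordinate of $x$. However, $\sum_{a\in A_i}a\cdot x=-3x_i$. So for every $h$, the pf rule selects the smallest coordinate near the origin along each generic ray.

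### *Junction condition*

Let $L$ be a nonempty intersection of mirrors of at least two types. Choose a point of $L\cap\mathbb K^d$ lying on no bisector of two samples except those that contain $L$, and make it the origin. Put $V=L^\perp$, and write $a'$ for the projection of $a$ on $V$. If two samples have $|a|=|b|$, then $a-b\in V$, and so $|a'|=|b'|$.

On $L$ we have $\delta_1=\delta_2=\delta_3$, so each class has a sample nearest to the origin. Near the origin, therefore, $R_i$ coincides with $L+C_i$ for a nonempty open cone $C_i\subset V$. If every mirror contains $L$, then $R_i=L+C_i$ everywhere, by Lemma 3, (R1) and (R2).

For $y\in V$ define

$$M_{i,m}(y)=\sum_{a\in A_i}e^{-h|a|^2}(y\cdot a')^m .$$

**Lemma 4.** There are $h\in H$ and $N\ge1$ with the following properties. For $m<N$, the polynomial $M_{i,m}$ does not depend on $i$. The polynomials $P_i=M_{i,N}$ are not all equal, their differences are harmonic, and $P_i\ge P_j$ on $C_i$.

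*Proof.* On $V$,

$$F_i(y,h)=e^{-h|y|^2}\sum_{m\ge0}\frac{(2h)^m}{m!}M_{i,m}(y).$$

The $F_i$ are not all equal there, since $V$ meets $R_1$. Let $N$ be the least degree at which the $M_{i,m}$ differ for some $h\in H$, and fix such an $h$. The mirrors through $L$ give $N\ge1$. Letting $y$ tend to $0$ along a ray in $C_i$ gives $P_i\ge P_j$.

Harmonicity is trivial for $N=1$. For $N\ge2$, the difference $M_{i,N-2}-M_{j,N-2}$ vanishes for all parameters in $H$. By (1), the contribution of each sphere $|a|=\text{const}$ vanishes separately. The Laplacian of $(y\cdot a')^N$ is $N(N-1)|a'|^2(y\cdot a')^{N-2}$, and $|a'|$ is the same for all samples on such a sphere. Hence $P_i-P_j$ is harmonic. Q.E.D.

**Lemma 5.** Suppose $\dim V=2$. Then $L$ lies on equally many mirrors of each type. If it lies on every mirror, the partition is of type II.

*Proof.* Identify $V$ with $\mathbb C$ and put $\alpha_i=\sum_{a\in A_i}e^{-h|a|^2}(a')^N$. Since $P_i-P_j$ is harmonic,

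$$P_i-P_j=2^{1-N}\operatorname{Re}\big((\bar\alpha_i-\bar\alpha_j)y^N\big).$$

An $ij$-mirror through $L$ acts as $y\mapsto\omega\bar y$ with $|\omega|=1$, and gives $\alpha_j=\omega^N\bar\alpha_i$. So the $\alpha_i$ have the same modulus. It is nonzero because they are not all equal.

If the $\alpha_i$ are distinct, Lemma 4 and (R1) give $C_i=\{P_i>P_j,P_k\}$. This is a type II pattern, with walls of all three types.

Otherwise, relabel and rotate so that $\alpha_1=\alpha_2>0$. Then $P_1-P_3$ vanishes on $N$ equally spaced lines. The $2N$ sectors between them are alternately inside $C_3$ and disjoint from it. Each line is thus a wall of type 13 or 23, and by Lemmas 1 and 3 it has the same type on both rays.

A 12-wall has $\omega^N=1$, so $y^N$ is real on it. On a sector disjoint from $C_3$, the values of $y^N$ fill an open half-plane containing the positive real axis. Exactly one ray of the sector therefore has $y^N$ real. It divides the sector into two parts. Each part lies in $C_1$ or $C_2$, according to the type of the line bounding it.

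If $N=1$, or if two adjacent lines have the same type, Lemma 1(ii) makes all $N$ lines of one type. Then $C_1$ or $C_2$ is empty, which is impossible. So the types alternate. Walls of all three types again occur, and $C_1$ consists of all the clockwise parts or all the counterclockwise parts. Consequently $\operatorname{Im}y^N$ has a constant nonzero sign on $C_1$.

If every mirror contains $L$, then $a'\in C_1$ for all $a\in A_1$. This gives $\operatorname{Im}\alpha_1\ne0$, a contradiction. In that case, then, the $\alpha_i$ are distinct and the partition is of type II.

In all cases some $ij$-mirror contains $L$. The reflections in the $ij$-mirrors through $L$ are exactly the products of its reflection with the rotations about $L$ that preserve $A_i$. The same rotations count the $ik$-mirrors through $L$, so the numbers agree. Q.E.D.

### *Arrangement of the mirrors*

By (R2) and Lemma 3, at least two types of mirror occur. Let $\rho$ be the dimension of the span of all mirror normals. Suppose $\rho\ge2$. Then some two mirrors of different types intersect, and by Lemma 5 their intersection lies on mirrors of all three types.

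All mirrors then have a common point. To see this, let $m_i$ be the centroid of $A_i$. If the $m_i$ are distinct, the only $ij$-mirror is the bisector of $m_i$ and $m_j$, and we have just found a point on all three. If $m_1=m_2$, a 13-mirror and a 23-mirror both send $m_1$ to $m_3$. These mirrors are distinct, so $m_3=m_1$, and every mirror contains this point.

Take a common point as origin. Call the unit normals of the mirrors, taken up to sign, *roots*. Let $X,Y,Z$ be the sets of roots of types $12,13,23$. A subspace is *mixed* if it is spanned by roots and contains roots of two types. Lemma 5 says:

$$\text{a mixed plane contains equally many roots of each type.}\tag{3}$$

The same holds in any mixed subspace: to compare two types, group them by the planes through a fixed root of the third type.

**Lemma 6.** In a mixed subspace of dimension three, the roots of type $ij$ are the two directions $b_i\pm b_j$, for some independent unit vectors $b_1,b_2,b_3$.

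The proof is in the Appendix.

**Lemma 7.** If $\rho\ge4$, then $\rho=4$ and each of $X,Y,Z$ is an orthonormal basis. In the coordinates given by any one of them, the other eight roots are the directions $\frac12(\pm1,\pm1,\pm1,\pm1)$. Their type is determined by the parity of the number of minus signs.

*Proof.* Every mixed plane lies in a mixed 3-space, so by Lemma 6 it has one root of each type. Two roots of one type and a root of another thus span a mixed 3-space. Lemma 6 then shows that roots of the same type are perpendicular.

Consider a mixed subspace of dimension $s\ge4$ with $n$ roots of each type. Perpendicularity gives $n\le s$. By (3), its $X$-roots together with one $Y$-root span it, so $s\le n+1$. For fixed $x\ne x'$ in $X$, the 3-spaces $\langle x,x',y\rangle$ split its $Y$-roots into pairs, so $n$ is even. Hence $n=4$ both for $s=4$ and for $s=5$. If $\rho\ge5$, a mixed 4-space extends to a mixed 5-space, which must have more roots. Thus $\rho=n=4$.

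Each $x\in X$ defines a bijection $Y\to Z$, sending $y$ to the third root in $\langle x,y\rangle$. Two such bijections differ by the involution exchanging the pairs just described. We can therefore index the roots by the Klein four-group so that $x_a,y_b,z_{a+b}$ are coplanar.

For $g\ne0$, the roots $x_a,x_{a+g},y_b,y_{b+g}$ lie in a 3-space. So the projections of $y_b$ and $y_{b+g}$ on the span of the other two $X$-roots are parallel. Letting $a$ vary, we find that the orthogonal matrix $c_{ab}=x_a\cdot y_b$ satisfies

$$c_{ab}\,c_{a+g,b+g}=c_{a+g,b}\,c_{a,b+g}\qquad\text{for all }a,b,g.\tag{4}$$

If $c_{ab}=0$, then (4) for the three nonzero $g$ leaves row $a$ or column $b$ with three zeros. A root would then have two types. So no entry vanishes.

Expand $\log c_{ab}^2$ in products of characters $\chi(a)\psi(b)$. By (4), each coefficient is annihilated by $(1-\chi(g))(1-\psi(g))$ for every $g$. Any two nontrivial characters are both $-1$ at some $g$. Hence $c_{ab}^2$ is a function of $a$ times a function of $b$. Its row and column sums are $1$, so $c_{ab}=\pm\frac12$.

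The same holds for each pair of types. The eight roots of $Y\cup Z$ therefore exhaust the eight stated directions, and perpendicularity sorts them by parity. Q.E.D.

### *Necessary and sufficient conditions*

**Theorem 2.** A partition of $\mathbb R^d$ is the n-n partition of three classes of samples with robust identity, in the sense of (H1), (H2) or (H3), if and only if it appears in Table 1.

*Proof.* Sufficiency is Theorem 1. For necessity we distinguish the values of $\rho$.

If $\rho=1$, Lemma 1(ii) allows at most one mirror of each type. Up to labels, the regions occur in the order $1,2,3$ or $1,2,3,1$. In the second case both outer half-spaces contain samples of $A_1$. Reflection in the 12-wall would carry those in the far half-space into the near one, which contains no sample of $A_2$. So the partition is of type I.

If $\rho=2$, Lemma 5 gives type II.

Otherwise $\rho$ is 3 or 4. For $\rho=3$, put $Q_i=(b_i\cdot x)^2$ with the $b_i$ of Lemma 6, and let $n=2$. For $\rho=4$, Lemma 7 determines the roots up to isometry. The factors of the three differences $q_i-q_j$, as in (2), give three orthonormal bases with mutual inner products $\pm\frac12$, and so form this same system. In this case put $Q_i=q_i$ and $n=4$. In both cases $Q_i-Q_j$ is a product of the $n$ forms defining the $ij$-mirrors.

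*Three possible partitions.* Each chamber of the mirror arrangement lies in one region. Cross an $ij$-mirror at a point on no other mirror. If the class on one side is $i$, it must change, by Lemma 1(i) and (R1). By Lemma 3 it changes to $j$. Likewise $j$ changes to $i$, and consequently $k$ stays $k$. At the same crossing, $Q_i$ and $Q_j$ exchange places in the ordering of $Q_1,Q_2,Q_3$, while $Q_k$ keeps its place.

The winning class therefore has the same place in this ordering on every chamber. The n-n rule selects the largest $Q_i$ everywhere, the smallest everywhere, or the median everywhere.

*The median is impossible.* Suppose the median is selected. Apply Lemma 4 with $L$ the intersection of all mirrors, and label the classes so that $P=P_1-P_2\ne0$. Put $\Delta=Q_1-Q_2$ and $\Delta'=Q_1-Q_3$.

The form $(Q_1-Q_3)^2-(Q_2-Q_3)^2$ has degree $2n$. It is negative on $A_1$ and positive on $A_2$. Thus $M_{1,2n}\ne M_{2,2n}$, and $N\le2n$. Choose orthonormal coordinates in which $\Delta$ is a multiple of $x_1\cdots x_n$. Since $P$ is odd in each 12-mirror,

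$$P=\Delta S,$$

where $S$ is homogeneous of degree at most $n$ and even in $x_1,\dots,x_n$.

Near a generic point of the intersection of a 12-mirror and a 13-mirror, the pair $(\Delta,\Delta')$ takes all four sign patterns. The patterns $(+,-)$ and $(-,+)$ both belong to $C_1$, where $P\ge0$. Hence $S$ vanishes on that intersection.

Each 12-mirror contains $n$ distinct such intersections. So on one of these mirrors, $S$ agrees with a constant multiple $\lambda\Delta'$. Divide $S-\lambda\Delta'$ by the form of that mirror. The quotient has degree less than $n$ and vanishes on $n$ hyperplanes in each other 12-mirror, so it vanishes on those mirrors. Therefore

$$S=\lambda\Delta'+\mu\Delta .$$

Here $\lambda\ne0$, because $S$ is nonzero and even in $x_1$. Also $S$ is harmonic, since $\Delta$ and $\Delta'$ are products of perpendicular forms.

If $\rho=3$, then $S=c_1x_1^2+c_2x_2^2+c_3x_3^2$ with $c_1+c_2+c_3=0$. The Laplacian of $x_1x_2S$ is $4(c_1+c_2)x_1x_2$. As $P$ is harmonic, $c_3=0$. Then $\Delta'$ does not involve $x_3$, so $X\cup Y$ lies in a plane, contrary to Lemma 6.

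If $\rho=4$, Lemma 7 shows that $\Delta'$ is a multiple of $S_0\pm8x_1x_2x_3x_4$, where

$$S_0=\sum_px_p^4-2\sum_{p<q}x_p^2x_q^2 .$$

By evenness, $S$ is a multiple of $S_0$. But the Laplacian of $x_1x_2x_3x_4S_0$ is $-16|x|^2x_1x_2x_3x_4$, again contradicting the harmonicity of $P$.

*The remaining partitions.* We are left with types III, V and VI, and with the rule that minimizes $(b_i\cdot x)^2$. In the last case, the product of the two $ij$-reflections is the half-turn about $\ell_{ij}$, and it preserves $A_i$. The half-turns about $\ell_{ij}$ and $\ell_{ik}$ compose to a rotation about $b_i$ through twice their angle. The axis of this rotation misses $C_i$, and the rotation permutes the finitely many points $a'$ with $a\in A_i$. It therefore has finite order. So the angle is in $\pi\mathbb Q$, and the partition is of type IV. Q.E.D.

## 4. IDENTITY DETERMINATION

The proof yields a test that needs neither a Voronoi diagram nor an evaluation of the potential. It decides robust identity whenever $\rho\ne2$.

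**Algorithm 1.** *Three-Class Identity*

1(a) [mirrors]. For each pair $ij$, fix $a\in A_i$. Among the bisectors of $a$ and the points of $A_j$, keep those whose reflection exchanges the two classes. Let $\Delta_{ij}$ be the product of their forms, and compute $\rho$. If fewer than two types occur, or if $\rho>4$, reject.

1(b) [slabs]. If $\rho=1$, look for a labelling in which an $ij$-mirror separates $A_i$ from $A_j\cup A_k$ and a $jk$-mirror separates $A_k$ from $A_i\cup A_j$. Accept if there is one, and reject otherwise.

1(c) [signs]. If all three types occur and each $\Delta_{ij}$ has constant sign on $A_i$, accept. Otherwise reject if $\rho\ge3$, and return "undecided" if $\rho=2$.

Acceptance implies identity at every $h$, by Lemma 2 and the Assertion. Rejection excludes robust identity. For $\rho=1$, this is because the partition must be of type I and its walls must be mirrors. For $\rho\ge3$, it is because $\Delta_{ij}$ must be a multiple of $Q_i-Q_j$. In particular, when $\rho\ne2$, robust identity implies identity at every width.

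In a type II partition with $N$ odd, every line of $Q_i=Q_j$ is an $ij$-wall, and the proof of Lemma 5 shows that every $ij$-mirror is such a line. An undecided input can therefore have robust identity only if its partition is of type II with $N$ even. We do not characterize the samples in that case.

## 5. RESULTS AND DISCUSSION

Under (H1), (H2) or (H3), the partitions shared by the two rules for three classes are those of Table 1. However many samples and coordinates there are, the common decision uses at most four linear features.

Some hypothesis on the width is needed. On the line take

$$A_1=\{\pm5,\pm7\},\qquad A_2=\{-3,-2\},\qquad A_3=\{2,3\}.$$

The n-n regions occur in the order $1,2,3,1$, with walls at $-4,0,4$. This partition is not in Table 1. Let $t=e^{-h}\approx0.971$ be the root in $(0,1)$ of $t^5+t^{77}+t^{117}=1$. This equation says that $F_3=F_1$ at $x=4$, and is an instance of the weighting condition of [4].

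By Descartes' rule for exponential sums, $F_3-F_1$ has at most two real zeros. It is negative for large $|x|$. It is positive at $0$, where $F_3\approx1.66$ and $F_1\approx1.43$. So its only positive zero is $4$, where it changes sign. Since $F_3>F_2$ for $x>0$, symmetry shows that identity holds at this $h$.

There is no bound on the number of features for an even number $2m$ of classes. Take the product of a two-class reflection example with $m$ points on a line, each carrying its own label. The potentials factor, so identity holds at every width. We do not know whether a bound exists for each odd number of classes greater than three.

## REFERENCES

1. T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, *IEEE Trans. Inform. Theory* **13**, 21–27 (1967).
2. M. A. Aizerman, E. M. Braverman and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, *Automat. Remote Control* **25**, 821–837 (1964).
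3. T. Aiki, H. Yano and T. Ohtsuka, Diffusive method for multiple class data classification, arXiv:2607.12313 (2026).
4. S. N. Srihari, T. Snabb and L. J. White, An algorithm for determining identity of nearest-neighbor and potential function decision rules, *Pattern Recognition* **12**, 293–299 (1980).
5. M. L. Agranovsky and E. T. Quinto, Geometry of stationary sets for the wave equation in $\mathbb R^n$: the case of finitely supported initial data, *Duke Math. J.* **107**, 57–84 (2001).
6. M. Edelstein and L. M. Kelly, Bisecants of finite collections of sets in linear spaces, *Canad. J. Math.* **18**, 375–380 (1966).
7. P. B. Borwein, The desmic conjecture, *J. Combin. Theory Ser. A* **35**, 1–9 (1983).
8. J. V. Pereira and S. Yuzvinsky, Completely reducible hypersurfaces in a pencil, *Adv. Math.* **219**, 672–688 (2008).
9. A. Baker, *Transcendental Number Theory*, Cambridge University Press (1975).
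10. J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge University Press (1990).
11. D. J. Grabiner, Brownian motion in a Weyl chamber, non-colliding particles, and random matrices, *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 177–204 (1999).
12. R. J. Gardner and P. Gritzmann, Discrete tomography: determination of finite sets by X-rays, *Trans. Amer. Math. Soc.* **349**, 2271–2295 (1997).
13. J. H. Conway and D. A. Smith, *On Quaternions and Octonions*, A K Peters (2003).

## APPENDIX

### *Proof of Lemma 6*

Let $V$ be the mixed 3-space. Here $X,Y,Z$ denote the roots in $V$, with $n$ of each type, and $W_X,W_Y,W_Z$ denote their reflection groups on $V$.

Fix $a\in A_1$. Let $B_i$ be the projection on $V$ of the set of $u\in A_i$ with $|u|=|a|$ and $u-a\in V$. The $B_i$ are disjoint, lie on one sphere about the origin, and are exchanged by the reflections in the same way as the $A_i$. Different reflections send a point of $B_1$ to different points of $B_2$. So each $B_i$ has at least $n$ points.

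If $n=1$, the roots are coplanar by (3), which is impossible.

Suppose $n=2$. No mixed plane contains all six roots, so each contains one root of each type. Write $X=\{x,x'\}$, $Y=\{y,y'\}$ and $Z=\{z,z'\}$. Then $x,x',y$ are independent, and after rescaling $z=y-x$ and $z'=x'-y$. The root $y'$ lies in both $\langle x,z'\rangle$ and $\langle x',z\rangle$, so it is proportional to $x+x'-y$. Put

$$b_1=\tfrac12(x+x'),\qquad b_2=\tfrac12(x'-x),\qquad b_3=b_1-y .$$

The roots of type $ij$ are then $b_i\pm b_j$. A reflection group with just two reflections has perpendicular roots, so $|b_1|=|b_2|=|b_3|$. This is the stated conclusion.

It remains to exclude $n\ge3$. By the classification of finite reflection groups [10], each of $X,Y,Z$ is one of the following:

- *planar*: $n$ equally spaced roots in a plane;
- *prismatic*: $n-1$ equally spaced roots in a plane, and one perpendicular to it;
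- *tetrahedral* ($n=6$), *octahedral* ($n=9$) or *icosahedral* ($n=15$).

*Step 1: central inversion.* If $n$ is odd, each of these groups other than the planar one contains $-I$. Having determinant $-1$, this element exchanges the two classes concerned. If two of the three groups contained it, we would have $B_j=-B_i=B_k$. So for odd $n$ at least two of the systems are planar.

*Step 2: convex hulls.* Suppose $X$ is planar or prismatic, with $m\ge3$ roots in a plane $E$, where $m=n$ or $m=n-1$ respectively.

No root of $Y\cup Z$ lies in $E$. Otherwise $E$ would contain $m$ roots of each type. For $m=n$ all roots would be coplanar. For $m=n-1$, join the $X$-root outside $E$ to two $Y$-roots in $E$. By (3) this produces two $Z$-roots outside $E$, where there is only one.

We may thus rescale $Y\cup Z$ into an affine plane parallel to $E$. We now use the polygon argument familiar from discrete tomography [12]. By (3), a line in one of the $m$ directions of $X\cap E$ meets $Y$ exactly when it meets $Z$. Every supporting line of $\operatorname{conv}(Y\cup Z)$ in these directions therefore contains two points. So this hull is a polygon with $2m$ edges in these directions, and each of them contains a vertex of $\operatorname{conv}Y$. A point lies on at most two edges. Hence $\operatorname{conv}Y$ has at least $m$ vertices.

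On the other hand, $\operatorname{conv}Y$ has two vertices if $Y$ is planar, and at most three if $Y$ is prismatic. If $Y$ is tetrahedral, it has at most four. Indeed, its six points form four collinear triples with each point in two of them, so at least two points are middle points.

These bounds hold with the types in any order. With Step 1 they exclude odd $n$. They also exclude a planar or prismatic system for even $n\ge6$, and a planar system for $n=4$. Two cases remain:

(a) $n=6$, and all three systems are tetrahedral;

(b) $n=4$, and all three systems are prismatic.

*Step 3: an arithmetic obstruction.* Let $G$ be the group of rotations $\gamma$ of $V$ with $\gamma B_1=\pm B_1$. It is finite, since $B_1$ has at least three points on a sphere and so spans at least a plane. It contains the rotation subgroups of $W_X$ and $W_Y$.

In both cases the rotation subgroup determines the roots. In (a) they are $(e_p\pm e_q)/\sqrt2$, where $e_1,e_2,e_3$ are unit vectors on its twofold axes. In (b) they are the unit vector $v$ on its threefold axis and the vectors $v\times e$, where $e$ is a unit vector on a twofold axis.

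Since $X\cap Y=\emptyset$, the group $G$ has two different tetrahedral subgroups in case (a), and so is icosahedral. In case (b) it has two different threefold axes, and so is tetrahedral, octahedral or icosahedral. Put

$$\mathbb F=\mathbb Q(\sqrt5),\ \ \kappa=2\quad\text{in (a)},\qquad\qquad \mathbb F=\mathbb Q(\sqrt2,\sqrt5),\ \ \kappa=3\quad\text{in (b)}.$$

In each case $\sqrt\kappa\notin\mathbb F$.

A rotation through $\theta$ about a unit vector $u$ is represented by the quaternions $\pm(\cos\frac\theta2,\ u\sin\frac\theta2)$. In suitable orthonormal coordinates, the quaternions representing $G$ have all entries in $\mathbb F$ [13]. Unit vectors on twofold axes of $G$ then lie in $\mathbb F^3$, and those on threefold axes lie in $\sqrt3\,\mathbb F^3$. Hence the unit roots in $X\cup Y$ lie in $\sqrt\kappa\,\mathbb F^3$.

For $x\in X$, the reflection $r_x=I-2xx^{T}$ has entries in $\mathbb F$ and sends $B_1$ to $B_2$. The group $r_xGr_x$ therefore contains the rotation subgroup of $W_Z$, and its axes are the images under $r_x$ of those of $G$. So the unit roots in $Z$ also lie in $\sqrt\kappa\,\mathbb F^3$.

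Take $x\in X$, $y\in Y$ and $z\in Z$. The product $r_yr_zr_x$ sends $B_1$ to $B_2$, then to $B_3$, then back to $B_1$. Thus $-r_yr_zr_x\in G$. Now $-r_x$ is the half-turn represented by the pure quaternion $x$, and similarly for $y$ and $z$. So this element of $G$ is represented by the quaternion product $yzx$. That product is nonzero and lies both in $\mathbb F^4$ and in $\sqrt\kappa\,\mathbb F^4$, which is impossible.

Hence $n=2$. Q.E.D.
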